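# THE EXACT INFORMATION COST OF A RESIDUAL PATH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many bits are needed to reproduce every intermediate map of a residual network? For Euler networks generated by time-Lipschitz fields of spatial regularity $s\in\{1,2\}$, the answer was known up to logarithmic factors on sufficiently fine dyadic grids. We determine it up to constant factors for every dimension $d$, real spatial regularity $s\ge1$, real time regularity $r\ge0$ and depth $L$. With $N=\min\{L,\varepsilon^{-1/(1+r)}\}$, accuracy $\varepsilon$ costs order $\varepsilon^{-d/s}$ bits if $s<d$, order $\varepsilon^{-1}(\log 2N)^{3/2}$ if $s=d$, and order $\varepsilon^{-d/s}N^{1-d/s}$ if $s>d$. One time-conditioned ReLU network of polylogarithmic depth attains this order with its whole graph and every coefficient written out. In particular, at $s=d$ the path is unboundedly more expensive than its endpoint, although their accuracy exponents agree.

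## 1 INTRODUCTION

A residual stack computes one map after each of its layers. A time-conditioned network can replace the stack if its repeated calls pass through the same maps. The smallest description of such a replacement measures how much information the layers contain.

Anonymous (2026) formulated this problem for stacks that are Euler schemes of a compactly supported, time-Lipschitz field. For $s\in\{1,2\}$ and dyadic $L\gtrsim\varepsilon^{-1/2}$, Theorem 1 of that paper bounds the description length $B$ by

$$c\,\varepsilon^{-\beta}\le B\le C\varepsilon^{-\beta}\operatorname{polylog}(L/\varepsilon),\qquad \beta=\max\{d/s,(1+d/s)/2\}.\tag{1}$$

The upper bound also holds for the serialization of a shared network. Guo (2027) states the same law with $\operatorname{polylog}(1/\varepsilon)$ for the code and $\operatorname{polylog}(L/\varepsilon)$ for the serialization.

The logarithms in (1) conceal the comparison of main interest. When $s\le d$, the bounds do not decide whether the intermediate maps cost more than a constant multiple of the final map. They also leave open whether an executable network must be larger than an abstract code, and what happens on coarser grids or at other regularities. We therefore ask: *by what factor does depth increase the information in a transformation, and can one shared network attain that amount?*

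**The answer.** The factor is bounded when $s<d$, has order $(\log 2N)^{3/2}$ when $s=d$, and has order $N^{1-d/s}$ when $s>d$. Shared execution and complete serialization together cost only a constant factor, uniformly in $L$. Within the setting of (1), this removes every logarithm from the upper bound when $s\ne d$. When $s=d$, it raises the lower bound and matches it.

The exponent $3/2$ is familiar from bivariate functions with a bounded mixed derivative (Kuelbs & Li, 1993; Talagrand, 1994; Temlyakov, 1998), which form the linear analogue of the case $d=s=1$. The lower bound here must control all spatial derivatives of order $d$, a finite grid and the time regularity of the field. For execution we use the inverse path coordinates of Anonymous (2026), with a different code and compiler. Appendix B describes these relations.

## 2 PATHS, FIELDS AND DESCRIPTION BUDGETS

Logarithms have base two, $\mathbb R^d$ carries the maximum norm, and $\Omega=[-1,1]^d$. For an integer $L\ge1$, put $h=1/L$ and $t_k=kh$. A field $f$ generates the prefix maps

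$$\Phi^f_0(a)=a,\qquad \Phi^f_{k+1}(a)=\Phi^f_k(a)+hf(\Phi^f_k(a),t_k).\tag{2}$$

An evaluator $g$ is run by the same rule, so its only inputs are the current state and time.

**Target class.** For $\sigma=m+\theta$, with $m\ge0$ an integer and $0<\theta\le1$, let $\|u\|_{C^\sigma}$ be the maximum of the uniform norms of the derivatives of order at most $m$ and the $\theta$-Hölder seminorms of those of order $m$. Thus $C^1$ means Lipschitz, and $C^2$ means a Lipschitz Jacobian. The class $\mathcal F_{d,s,r}(R)$ consists of the fields $f:\mathbb R^d\times[0,1]\to\mathbb R^d$ that vanish for $x\notin\Omega$ and satisfy

$$\sup_t\|f(\cdot,t)\|_{C^s}\le R,\qquad \sup_x\|f(x,\cdot)\|_{C^r[0,1]}\le R.\tag{3}$$

For $r=0$ the second condition is dropped, so different layers may be unrelated. The class in (1) lies between $\mathcal F_{d,s,1}(R_1)$ and $\mathcal F_{d,s,1}(R_2)$ for suitable radii. Our results therefore apply to it.

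**Fidelity.** The path error is

$$d_{\rm path}(f,g)=\max_{0\le k\le L}\ \sup_{a\in\Omega}|\Phi^f_k(a)-\Phi^g_k(a)|.$$

The endpoint error uses $k=L$ alone.

**Networks.** A network is a finite directed acyclic graph, with skip edges allowed. Each noninput node applies an affine function to its predecessors, optionally followed by ReLU. Coefficients are dyadic rationals. The *serialization* lists every node with its bias and activation, and every edge with its endpoints and weight. Each number is written in full, in a self-delimiting binary format.

**Three budgets.** Fix an encoder and a decoder that may depend on the class and on $(\varepsilon,L)$. Let $B_{\rm all}(\varepsilon,L)$ be the least worst-case code length for which the decoded evaluator always has path error at most $\varepsilon$. The budget $B_{\rm shared}$ requires that evaluator to be one network. The budget $B_{\rm ser}$ further requires the code to be that network's serialization. Finally, $B_{\rm end}$ is the analogue of $B_{\rm all}$ for endpoint error.

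## 3 THE PATH LAW AND ITS SHARED REALIZATION

Take a time-Lipschitz planar field with a Lipschitz Jacobian. Its endpoint costs order $\varepsilon^{-1}$ bits. We show that its path costs order $\varepsilon^{-1}(\log2L)^{3/2}$ until $L$ reaches $\varepsilon^{-1/2}$, after which the order stops changing. In three dimensions, endpoint and path both cost order $\varepsilon^{-3/2}$ at every depth.

For the general law, define

$$G(\varepsilon,N)=\begin{cases}\varepsilon^{-d/s},&s<d,\\ \varepsilon^{-1}(\log2N)^{3/2},&s=d,\\ \varepsilon^{-d/s}N^{1-d/s},&s>d,\end{cases}\qquad H(\varepsilon,L)=G\big(\varepsilon,\min\{L,\varepsilon^{-1/(1+r)}\}\big).\tag{4}$$

**Theorem 1** (Exact order of path information and serialization). *Fix an integer $d\ge1$ and real numbers $s\ge1$, $r\ge0$ and $R>0$. There are $\varepsilon_0,c,C>0$ such that, for every $0<\varepsilon\le\varepsilon_0$ and every integer $L\ge1$, the budgets of $\mathcal F_{d,s,r}(R)$ satisfy*

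$$cH(\varepsilon,L)\le B_{\rm all}(\varepsilon,L)\le B_{\rm shared}(\varepsilon,L)\le B_{\rm ser}(\varepsilon,L)\le CH(\varepsilon,L).\tag{5}$$

*The upper bound is attained by one ReLU network called at all $L$ steps. Its depth is at most $\log^C(1/\varepsilon)$. A call takes at most $CH(\varepsilon,L)$ arithmetic operations, for which numbers of $\log^C(1/\varepsilon)$ bits suffice.*

**Corollary 1** (The price of the intermediate maps). *Under the same assumptions, $B_{\rm end}\asymp\varepsilon^{-d/s}$. With $N=\min\{L,\varepsilon^{-1/(1+r)}\}$,*

$$\frac{B_{\rm all}}{B_{\rm end}}\asymp\begin{cases}1,&s<d,\\(\log2N)^{3/2},&s=d,\\N^{1-d/s},&s>d.\end{cases}$$

**Where the three regimes come from.** Describing the transports of duration $\Delta$ takes about $\varepsilon^{-d/s}\Delta^{d/s-1}$ bits. A single scale dominates unless $s=d$. At equality there are $n\asymp\log 2N$ comparable scales. Suppose each has $P$ coefficients of size $\alpha$. Their derivatives combine like a random walk, which permits $\alpha\asymp1/(P\sqrt n)$. Their values add without cancellation somewhere in space and time, so they are visible at accuracy $\varepsilon\asymp n\alpha$. This gives $nP\asymp n^{3/2}/\varepsilon$ bits. The proof stops the random walk to make the derivative bound hold everywhere, and shows that stopping preserves the separation.

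**How the network avoids a logarithmic loss.** We encode the path so that one value can be recovered with much less work than reading the whole code. The code is stored once, in biases of polylogarithmic length. Every step of the inverse computation reads these same nodes. Long biases make the wiring cheaper than the stored data.

## 4 WHAT THE LAW SAYS ABOUT DEPTH

Below critical smoothness, all intermediate maps together cost a constant multiple of the last one, even without any regularity across layers. Above it, information grows as $L^{1-d/s}$ until $L\asymp\varepsilon^{-1/(1+r)}$. It then saturates at order

$$\varepsilon^{-(1+rd/s)/(1+r)}.$$

For $r=1$ this is the second exponent in (1), and the grid condition in (1) is exactly the saturation threshold. At critical smoothness depth still adds information, but accuracy exponents cannot detect it.

These are representation results with constants depending on $(d,s,r,R)$. They give no training procedure. We keep all $L$ calls, and do not revisit the coarser call schedules or activation-matched variants of Anonymous (2026).

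## A PROOF OF THE PATH LAW

Sections A.1–A.5 construct the network, and Sections A.6–A.8 give the lower bounds and the endpoint law. Constants never depend on $f$, $L$ or the accuracy.

We work at a small accuracy $\eta\asymp\varepsilon$ and write

$$\lambda=\lceil\log(1/\eta)\rceil,\qquad N=\min\{L,\eta^{-1/(1+r)}\},\qquad H=H(\eta,L).$$

By (4), $H\asymp H(\varepsilon,L)$, $\eta^{-d/s}\le H\le\eta^{-C}$, and $H$ is nondecreasing in $L$.

### A.1 REGULARITY OF EULER TRANSPORTS

Let $T_{p,k}$ be the Euler map from step $p$ to step $k$. It equals the identity outside $\Omega$.

**Lemma 1.** *For $0\le p\le k\le k'\le L$, we have $\|T_{p,k'}-T_{p,k}\|_{C^s}\le C(k'-k)h$.*

*Proof.* Write $T_k=T_{p,k}$ and $f_k=f(\cdot,t_k)$. Since $T_{k+1}-T_k=hf_k\circ T_k$, it suffices to bound $\|f_k\circ T_k\|_{C^s}$. We have $\operatorname{Lip}T_k\le(1+Ch)^L\le C$, which settles $s=1$.

Let $s=m+\theta$ with $m\ge1$. For $1\le j\le m$, the chain rule gives

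$$\nabla^j(f_k\circ T_k)=(\nabla f_k\circ T_k)\nabla^jT_k+Z_j,$$

where $Z_j$ is a polynomial in $\nabla^if_k\circ T_k$, $i\le j$, and $\nabla^iT_k$, $1\le i<j$. Inductively,

$$\|\nabla^jT_{k+1}\|_\infty\le(1+Ch)\|\nabla^jT_k\|_\infty+Ch,$$

so these derivatives are uniformly bounded. At $j=m$, every factor other than $\nabla^mT_k$ now has bounded $\theta$-Hölder norm. The Hölder seminorm of $\nabla^mT_k$ therefore satisfies the same recurrence and is bounded too. Substitution in the chain rule finishes the proof. ∎

### A.2 A CODE FOR THE ANCHOR MAPS

A *table* is an integer vector $z$ whose dimension and absolute entries are at most $\eta^{-C}$. If its nonzero entries have positions $i_1<\dots<i_m$, put $i_0=0$ and

$$\operatorname{len}(z)=\sum_{l=1}^m\big(1+\log(i_l-i_{l-1})+\log|z_{i_l}|\big).$$

Self-delimiting records of the gaps and values describe $z$ in $O(1+\operatorname{len}z)$ bits.

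If $z$ has dimension at most $D$ and $\sum z_i^2\le V$, then $m\le\min\{D,V\}$. Concavity of the logarithm gives $\operatorname{len}z\le m\big(1+\log(D/m)+\tfrac12\log(V/m)\big)$. Hence

$$\operatorname{len}z\le CD\log(2+\|z\|_\infty),\qquad \operatorname{len}z\le C\min\{D^{3/4}V^{1/4},D^{1/4}V^{3/4}\}.\tag{6}$$

Concatenating tables adds $O(\lambda)$ per table to the total length.

A *query circuit* is a Boolean circuit with bounded fan-in gates and additional gates that return $z_i$ on input $i$. A dyadic number is *short* if it has $O(\lambda)$ digits.

**Lemma 2** (Anchor code). *Let $M=2^n\le2/\eta$. Suppose $W_0=0,W_1,\dots,W_M$ are supported in $\Omega$ and $\|W_k-W_{k-1}\|_{C^s}\le C/M$. There are a table of length at most $CG(\eta,M)$ and a query circuit of size $\lambda^{O(1)}$ that, given $k$ and a short point $x$, returns $W_k(x)$ within $C\eta$.*

*Proof.* Treat each component separately and put $G=G(\eta,M)$.

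We use a compactly supported orthogonal Daubechies system on $\mathbb R^d$ whose smoothness and number of vanishing moments exceed $s$. Normalize its level-$j$ functions by $\|\psi\|_2^2=2^{-dj}$, and include the scaling functions in level zero. These functions are uniformly bounded. At level $j$, $O(2^{dj})$ of them meet $\Omega$ and $O(1)$ are nonzero at any point.

For $u\in C^s$ supported in $\Omega$, the series with coefficients $c_\psi=2^{dj}\int u\psi$ converges uniformly to $u$. The standard Hölder and Sobolev estimates (Meyer, 1992; Daubechies, 1992) are

$$|c_\psi|\le C2^{-sj}\|u\|_{C^s},\qquad\text{and, if }s=d,\quad \sum_\psi2^{dj}c_\psi^2\le C\|u\|_{W^{d,2}}^2\le C\|u\|_{C^d}^2.$$

Interpolate the $W_k$ linearly at times $k/M$ to obtain $W(x,t)$. Its time derivative is piecewise constant in $t$ and bounded in $C^s$. Expand that derivative in Haar functions $\chi$ of height one. Time level $0$ is the constant function, and level $i\in\{1,\dots,n\}$ has supports of length $2^{1-i}$. Put $S_\chi(t)=\|\chi\|_2^{-2}\int_0^t\chi$. Then $W=\sum\beta_{\chi\psi}S_\chi\psi$, and the wavelet estimates and Parseval's identity in time give

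$$|\beta_{\chi\psi}|\le C2^{-i-sj},\qquad\text{and, if }s=d,\quad \sum2^{i+dj}\beta_{\chi\psi}^2\le C.\tag{7}$$

Block $(i,j)$ has $O(2^{i+dj})$ coefficients. Round them toward zero to integer multiples of a step $\eta_{ij}$, and store those integers. Since $\sum|S_\chi|\le1$ on each level, the uniform error is at most $C\sum\eta_{ij}$.

*The case $s\ne d$.* Put $\gamma=|1-d/s|$ and $\theta=\gamma s/(4d)$. Let $p=i$ if $s<d$, and $p=n-i$ if $s>d$. Set

$$u=i+sj-\log(1/\eta),\qquad \eta_{ij}=\eta\,2^{-\theta p-|u|/2}.$$

For fixed $p$, the values of $u$ form a progression of step $s$, so $\sum\eta_{ij}\le C\eta$. The block has at most $CG2^{du/s-\gamma p}$ entries, each of size at most $C2^{\theta p-u+|u|/2}$. It is therefore zero when $u>2\theta p+C$. By the first bound in (6), the block lengths sum to at most

$$CG\sum_{p\ge0}\ \sum_{u\le2\theta p+C}2^{du/s-\gamma p}(1+p+|u|)\le CG\sum_{p\ge0}(1+p)2^{-\gamma p/2}\le CG.$$

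*The case $s=d$.* Group the blocks into layers $\ell=i+dj$, each containing at most $n+1$ blocks. Set

$$u=\ell-\log\frac{\sqrt{n+1}}\eta,\qquad\eta_{ij}=\frac{\eta\,2^{-|u|/4}}{n+1}.$$

Again $\sum\eta_{ij}\le C\eta$. Here $G=(n+1)^{3/2}/\eta$. By (7), the integer vector of layer $\ell$ satisfies

$$D\le CG2^u,\qquad V\le C2^{-\ell}\eta_{ij}^{-2}=CG2^{-u+|u|/2}.$$

Use $D^{3/4}V^{1/4}$ in (6) for $u\le0$, and $D^{1/4}V^{3/4}$ for $u>0$. The layer has length at most $CG2^{-|u|/8}$, and these lengths sum to $O(G)$.

*Decoding.* In both cases, (7) shows that all entries with $j>C\lambda$ vanish. Concatenation thus adds $O(\lambda^3)=O(G)$ to the length. At a given $(x,k/M)$, only $O(\lambda^2)$ terms contribute.

The refinement equation computes a wavelet at a short point by multiplying $O(\lambda)$ matrices from a fixed finite family. Approximations with $O(\lambda)$ digits to these matrices and to the steps give total evaluation error at most $\eta$. This takes $\lambda^{O(1)}$ gates. ∎

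### A.3 RECOVERING PREFIXES BETWEEN ANCHORS

When $r>s$, trajectories need not inherit the time regularity of the field. We therefore store a coarse copy of the field and integrate it from the preceding anchor.

**Lemma 3** (All-prefix code). *Suppose $L\le\eta^{-C}$ and fix $0\le p<L$. For every target there are a table of length at most $CH$ and a query circuit that, given $k\in[p,L]$ and a short $x\in\Omega$, returns $T_{p,k}(x)$ within $C\eta$. The circuit has depth $\lambda^{O(1)}$ and size at most $C\eta^cH$, for some $c>0$.*

*Proof.* For a power of two $M\le2\min\{L,1/\eta\}$, take anchors $k_j=\min\{p+j\lceil L/M\rceil,L\}$, $0\le j\le M$. Consecutive anchors are at most $3/M$ apart in time. By Lemma 1, Lemma 2 applies to $W_j=T_{p,k_j}-\mathrm{id}$.

First suppose that $s\le d$, or $r=0$, or $N=L$. Put $N'=\min\{L,1/\eta\}$ and choose $M\in[N',2N')$. We have $G(\eta,M)\le CH$: use $N'\le N^{1+r}$ when $s\le d$, and $N'=N$ in the other cases. Either every prefix is an anchor, or every prefix is within $C\eta$ of one. Lemma 2 gives the result, since $H\ge\eta^{-d/s}$.

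It remains to treat $s>d$, $r>0$ and $N=\eta^{-1/(1+r)}<L$. Choose $M\in[N,2N)$ and put $A=\eta N=N^{-r}$. In addition to the anchors, apply Lemma 2 to $W_j=f(\cdot,j/M)/M$, $1\le j\le M$, with $W_0=0$. This supplies those field slices within $CA$. The two tables have total length $O(H)$.

*Short transports.* Choose a power of two $\varrho\asymp\min\{A^{1/s},1/N\}$. Consider a short point $x$ and steps $k_0\le k_1$ with $k_1-k_0\le\lceil\varrho L\rceil$.

Let $\pi$ be the tensor Lagrange polynomial through the decoded field values at the points $x+\varrho\{0,\dots,\lceil s\rceil\}^d$ and at $\lceil r\rceil$ consecutive stored times nearest $t_{k_0}$. On the region

$$|y-x|\le2R\varrho,\qquad t\in[t_{k_0},t_{k_0}+\varrho]\cap[0,1],$$

the space and time interpolation operators $I_x,I_t$ have bounded norms. The identity $f-I_xI_tf=(f-I_xf)+I_x(f-I_tf)$ and Taylor's theorem give

$$|\pi-f|\le C(A+\varrho^s+M^{-r})\le CA.$$

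In particular, $|\pi|\le2R$ there for small $\eta$. Define discrete Picard iterates

$$y^0_k=x,\qquad y^{i+1}_k=x+h\sum_{k_0\le l<k}\pi(y^i_l,t_l).$$

For $k<k_1$, both these iterates and the true trajectory remain in the region. Their maximum distance $e_i$ over these indices satisfies $e_0\le R\varrho$ and $e_{i+1}\le C\varrho(A+e_i)$. Thus $e_{\lceil s\rceil}\le CA$. One more iteration gives $T_{k_0,k_1}(x)$ with error at most

$$CA(k_1-k_0)h.\tag{8}$$

Every iterate is a polynomial in $k$ of bounded degree. Power-sum formulas compute it with a bounded number of rational operations on numbers of $O(\lambda)$ bits. Rounding the result within $Ah$ makes it short and preserves (8). So this computation takes $\lambda^{O(1)}$ gates.

*Joining the short transports.* Split the steps from the preceding anchor to $k$ into $J\le C/(N\varrho)$ such pieces, allowing empty ones. Let $u_1,\dots,u_J$ be their true displacement maps, and $\widetilde u_l$ the approximations just constructed. Lemma 1 gives $\sum\operatorname{Lip}u_l\le C/N\le1/2$.

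Initialize $x_1,\dots,x_J$ at the decoded anchor value $x_0$, and repeat the simultaneous update

$$x_i\leftarrow x_0+\sum_{l\le i}\widetilde u_l(x_{l-1}).$$

By (8), a maximum error $e$ against the true states becomes at most $C\eta+CA/N+e/2$. Since $A/N=\eta$, $O(\lambda)$ rounds give error $O(\eta)$.

Computing prefix sums by doubling gives depth $\lambda^{O(1)}$ and size $J\lambda^{O(1)}$. Finally,

$$J\le CA^{-1/s}\le CA^{-d/s}=CH/N,$$

and $N$ is a positive power of $1/\eta$. ∎

### A.4 STORING THE TABLE ONCE

ReLU networks implement Boolean gates exactly through $1-x$ and $[x+y-1]_+$. For a bit $\iota$ and $x,y\in[0,1]$, the switch $[x-\iota]_++[y+\iota-1]_+$ selects $x$ or $y$. The ramp

$$\operatorname{ramp}_\omega(x)=\omega^{-1}([x+\omega]_+-[x]_+)\tag{9}$$

equals one for $x\ge0$ and zero for $x\le-\omega$. Successive comparisons and subtractions therefore extract the digits of $\lfloor x\rfloor$, for $0\le x<2^m$, with $O(m)$ nodes whenever the fractional part of $x$ is at most $1-\omega$.

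**Lemma 4** (Shared table). *Fix $a>0$ and take a table and circuit with the bounds of Lemma 3. Then $\lambda^a$ copies of the circuit can be realized by ReLU networks of depth $\lambda^{O(1)}$ that are exact on binary inputs and share only constant nodes. Their joint serialization has at most $CH$ bits.*

*Proof.* Each gap–value record has $O(\lambda)$ bits. For $w\ge\lambda^2$, pack consecutive records into $P=O(1+H/w)$ words of $w$ bits. Each word begins with its record count and the absolute position of its first record. That position is its key, except that the first word has key zero. Store each word once, as the binary expansion of the bias of a constant node in $[0,1)$.

Let $S$ be the circuit size, and consider the queries in one layer of one copy. Make a list of these queries and all the words. Each item has a real payload, which is zero for a query. It also has an $O(\lambda)$-bit label giving its key or requested position, its type and its place in the list.

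Sort by key, placing words before queries at ties. Batcher's (1968) network sorts $m$ items with $O(m\log^2m)$ comparators in depth $O(\log^2m)$. We compare labels with Boolean gates and move payloads with switches.

Mark the words. In rounds $j=0,1,\dots,O(\lambda)$, every unmarked item copies the mark and payload of the item $2^j$ places earlier, if there is one. Each query then holds the nearest preceding word. A second sort restores the original order. A payload occupies one wire throughout, so all this routing, over all layers and copies, takes at most $(P+S)\lambda^b$ bits to serialize. Here $b\ge1$ is independent of $w$.

For each query, extract the $w$ digits of its payload using (9). A Boolean circuit of size $w^{O(1)}$ reads the records and returns the requested entry, or zero if it is absent. The full serialization has length at most

$$C(H+w)+(P+S)\lambda^b+Sw^{O(1)}.$$

Take $w=\lceil\lambda^{b+1}\rceil$. Since $S\le C\eta^cH$, this is $O(H)$, and the depth is $\lambda^{O(1)}$. ∎

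### A.5 FROM THE CODE TO ONE EVALUATOR

**Reducing a very fine grid.** Put $\kappa=\min\{r,1\}$ if $r>0$, and $\kappa=1$ if $r=0$. Let $K_0=\lceil\eta^{-1/\kappa}\rceil$. If $L\le K_0^3$, set $K=L$ and keep the teacher.

Otherwise set $K=K_0$. Write $\underline u=\lfloor Lu\rfloor/L$. The polygon through the teacher states satisfies $X_t=a+\int_0^tf(X_{\underline u},\underline u)\,du$. Hence

$$X_{(k+1)/K}=X_{k/K}+K^{-1}\bar f_k(X_{k/K})+O(K^{-2}),\qquad \bar f_k=K\int_{k/K}^{(k+1)/K}f(\cdot,\underline u)\,du.$$

For $r=0$, the $\bar f_k$ are slices of an admissible field. For $r>0$, they are within $CK^{-\kappa}$ of $f(\cdot,k/K)$. By discrete Gronwall, an admissible $K$-step teacher has a polygon within $C\eta$ of $X$.

In either case we encode this $K$-step teacher, and $T_{p,k}$ now denotes its transports. We have $K\le\eta^{-C}$ and $H(\eta,K)\le H$.

**Invertible approximations.** By Lemma 1 there is a constant $\Delta>0$ such that $\operatorname{Lip}(T_{p,k}-\mathrm{id})\le1/(4d)$ whenever $(k-p)/K\le\Delta$. Assume for now that $K\ge1/\Delta$. Divide the steps into a bounded number of blocks of duration at most $\Delta$, and apply Lemma 3 at each block start $p$.

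Choose a power of two $\rho\asymp\eta$ so that the decoding error is at most $\rho/(8d)$. Let $U_{p,k}$ be the multilinear interpolant of the decoded values of $T_{p,k}-\mathrm{id}$ on $\rho\mathbb Z^d$. Use the exact value zero outside the interior of $\Omega$, and also when $k=p$. Adjacent nodal values differ by at most $\rho/(2d)$, so

$$\operatorname{Lip}U_{p,k}\le\tfrac12,\qquad\|\mathrm{id}+U_{p,k}-T_{p,k}\|_\infty\le C\eta.$$

For step $k$ of the block starting at $p$, and $t=(k+\vartheta)/K$ with $0\le\vartheta\le1$, define

$$U_t=(1-\vartheta)U_{p,k}+\vartheta U_{p,k+1},\qquad D_t=(\mathrm{id}+U_t)\circ D_{p/K},\qquad D_0=\mathrm{id}.$$

Each factor is invertible by contraction. Since the number of blocks is bounded, $D_t$ and $D_t^{-1}$ are uniformly Lipschitz on $\mathbb R^d$, and $D_t$ is within $C\eta$ of the teacher polygon.

For $\vartheta<1$, put

$$g(y,t)=K(U_{p,k+1}-U_{p,k})\big((\mathrm{id}+U_t)^{-1}y\big).$$

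Then $|g|\le CK$. Whenever $[t,t+h]\subset[k/K,(k+1)/K]$,

$$y+hg(y,t)=D_{t+h}D_t^{-1}(y).\tag{10}$$

**Evaluating an interpolant at every real input.** Clip $x$ to $\Omega$, which does not change $U_{p,k}(x)$. Split the grid indices into classes $e\in\{0,1,2,3\}^d$ modulo four. With $u_i=(x_i/\rho-e_i)/4$, the nodal hats of class $e$ sum to

$$\prod_{i=1}^d\big[1-4\operatorname{dist}(u_i,\mathbb Z)\big]_+.\tag{11}$$

Each factor has an exact ReLU network of size $O(\lambda)$. Indeed, shift $u_i$ by an integer to make it nonnegative, apply $u\mapsto|u-2^j|$ for decreasing $j\ge0$, and take $\min\{u,1-u\}$ to obtain the distance.

Where (11) is nonzero, exactly one hat of the class contributes, and each $u_i+1/2$ has fractional part in $(1/4,3/4)$. Ramps then extract that hat's index exactly. Feed the index to a separate copy of the decoder, and clip its output to a fixed range containing all nodal values. Where index extraction fails, this bounded output has weight zero. It cannot affect other copies, which share only constant nodes.

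Products on a fixed bounded range have ReLU approximations with error $\mu$, size $O(\log(1/\mu))$ and dyadic coefficients of $O(\log(1/\mu))$ digits (Yarotsky, 2017). Multiplying by (11) and summing over $e$ thus evaluates $U_{p,k}$ everywhere within $C\mu$, using $4^d$ decoder copies.

**Clock and inverse.** Choose powers of two $\omega,\mu\asymp\eta/K$. Ramps extract $k=\lfloor Kt\rfloor$, and hence $p$ and $\vartheta$, whenever $\vartheta\le1-\omega$. Starting from $x=y$, unroll $O(\lambda)$ approximate iterations of the contraction $x\leftarrow y-U_t(x)$. They compute the inverse within $C\mu$.

Evaluate the formula for $g$ and clip the result. The resulting network $\widehat g$ satisfies

$$|\widehat g|\le CK\ \text{ everywhere},\qquad|\widehat g-g|\le C\eta\ \text{ when }\vartheta\le1-\omega.$$

It has $O(\lambda)$ decoder copies and $\lambda^{O(1)}$ other nodes and edges with short coefficients. Lemma 4 gives serialization $O(H)$ and depth $\lambda^{O(1)}$. The serialization also bounds the number of operations per call.

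**Execution error.** Let $y_l=\Phi^{\widehat g}_l(a)$ and $a_l=D_{t_l}^{-1}(y_l)$. Call step $l$ *regular* if it stays within one interval of the $K$-grid and starts with $\vartheta\le1-\omega$. By (10), a regular step has $|a_{l+1}-a_l|\le Ch\eta$. Every other step has $|a_{l+1}-a_l|\le ChK$, since both $\widehat g$ and $\partial_tD_t$ are $O(K)$.

If $K=L$, all steps are regular. Otherwise at most $2K+\omega L$ steps are irregular, and they contribute at most

$$C(K^2/L+\omega K)\le C\eta.$$

Thus $\max_l|a_l-a|\le C\eta$, and the path error is $O(\eta)$.

If $K<1/\Delta$, then $K=L$ is bounded. Use one-step blocks and $g(\cdot,t_k)=KU_{k,k+1}$, without inversion. This is within $C\eta$ of $f(\cdot,t_k)$. The same compiler and Gronwall's inequality give path error $O(\eta)$.

**Precision.** The network has depth $\lambda^{O(1)}$, at most $\eta^{-C}$ edges, and coefficients bounded by $2^{\lambda^{O(1)}}$. On bounded inputs, its activations and the amplification of any input or node perturbation are at most $2^{\lambda^{O(1)}}$. Arithmetic with $\lambda^{O(1)}$ bits therefore changes its output by at most $\eta$. The execution estimate absorbs this error, as well as an error $\eta h$ in each outer update.

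Taking $\eta$ to be a small constant multiple of $\varepsilon$ proves the upper assertions of Theorem 1.

### A.6 FROM SEPARATED SEQUENCES TO SEPARATED PATHS

**Lemma 5** (Transfer to Euler paths). *Fix $c_0,C_0>0$ and an integer $1\le M\le N$. Let $\mathcal W$ be a finite family of sequences $W_0=0,W_1,\dots,W_M$ of scalar functions supported in $\Omega$, with*

$$\|W_j-W_{j-1}\|_{C^s}\le C_0/M,\qquad\|W_j\|_\infty\le C_0\eta.$$

*Suppose distinct members satisfy $\max_j\|W_j-W'_j\|_\infty\ge c_0\eta$. Then $B_{\rm all}(c\eta,L)\ge\log|\mathcal W|-1$, where $c>0$ is independent of $M$, $L$ and $\eta$.*

*Proof.* Put $q=\lfloor L/M\rfloor$. Choose $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[1/4,3/4]$. Set

$$\zeta_j(t)=\zeta\Big(\frac{Lt+1/2}{q}-j+1\Big),\qquad m_0=h\sum_{i=0}^{q-1}\zeta\Big(\frac{i+1/2}q\Big).$$

At least $q/3$ summands equal one, so $m_0\ge1/(6M)$. For a small constant $\delta>0$, define

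$$f(x,t)=\frac\delta{m_0}\sum_{j=1}^M\zeta_j(t)\,(W_j-W_{j-1})(x)\,e_1.$$

The time supports are disjoint. The spatial norm of $f$ is at most $C\delta$, and its time norm is at most $C\delta\eta M^{1+r}\le C\delta$. So $f$ is admissible.

The sum $V_k(a)=h\sum_{l<k}f(a,t_l)$ equals $\delta W_j(a)e_1$ at $k=jq$. Between these indices it is a convex combination of consecutive such values, and after $Mq$ it is constant. Thus $|V_k|\le\delta C_0\eta$. Moreover,

$$|\Phi^f_k(a)-a-V_k(a)|\le C\delta\max_l|\Phi^f_l(a)-a|.$$

For small $\delta$, the maximum is therefore at most $2\delta C_0\eta$, and the left side is at most $C\delta^2\eta$. Reducing $\delta$ if necessary, distinct sequences give paths separated by $\delta c_0\eta/2$.

At accuracy $\delta c_0\eta/5$ these paths need distinct codes. There are fewer than $2^{B+1}$ strings of length at most $B$. ∎

Fix a smooth function $\phi$ compactly supported in $(0,1)^d$, with $\|\phi\|_\infty=1$. Write $\phi_Q$ for its copy on a cube $Q$, translated and dilated without changing its height. Partition $[0,1)^d$ into $J^d$ cubes, where $J=\lceil(\eta M)^{-1/s}\rceil$. The sequences

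$$W_j=\eta\sum_Q\sigma_{Qj}\phi_Q,\qquad\sigma_{Qj}\in\{0,1\},\quad1\le j\le M,$$

satisfy Lemma 5, because $\eta M\le1$ and $\eta J^s\le2^s/M$. Hence

$$B_{\rm all}(c\eta,L)\ge\eta^{-d/s}M^{1-d/s}-1.\tag{12}$$

Take $M=1$ for $s<d$ and $M=\lfloor N\rfloor$ for $s>d$. This proves the lower bound in (5) in those cases, and also for $s=d$ when $N$ is bounded.

### A.7 A STOPPED PACKING AT CRITICAL SMOOTHNESS

Let $s=d$ and $b=2^{10}$. By (12) we may assume $N\ge b^d$. Put $n=\lfloor\log N/(10d)\rfloor$ and $M=b^{dn}\le N$. Let $J$ be the least integer for which

$$P:=J^db^{d(n-1)}\ge\sqrt n/\eta.$$

Since $M\le1/\eta$, we also have $P\le2^d\sqrt n/\eta$. With $\alpha=1/(P\sqrt n)$,

$$2^{-d}\eta\le n\alpha\le\eta,\qquad nP\ge n^{3/2}/\eta.\tag{13}$$

**Rectangles and profiles.** Level-$m$ cubes, $1\le m\le n+1$, partition $[0,1)^d$ with side $(Jb^{m-1})^{-1}$. Level-$m$ intervals, $0\le m\le n$, partition $[0,1)$ with length $b^{-d(n-m)}$. As $m$ increases, cubes shrink and intervals grow. For $1\le m\le n$, let $\mathcal R_m$ consist of the $P$ rectangles $Q\times I$ with both factors at level $m$. Each has volume $1/P$.

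Let $\chi=\mathbf1_{[0,1/2)}-\mathbf1_{[1/2,1)}$ and $E=[1/8,3/8]\cup[5/8,7/8]$. Let $\tau$ be the piecewise linear function with values

$$0,\ 1,\ 1,\ 1,\ 0,\ -1,\ -1,\ -1,\ 0$$

at $0,1/8,\dots,1$, extended by zero. Choose the bump $\phi$ above so that $\phi(x)\chi(x_1)\ge0$ and $|\phi|=1$ on $E^d$. Subscripts $Q$ and $I$ denote rescaled copies, with $\chi_Q$ acting in the first spatial coordinate.

The next lemma adapts Temlyakov's (1995) Riesz-product proof of Talagrand's (1994) small ball inequality.

**Lemma 6.** *For any real coefficients indexed by $\mathcal R_1\cup\dots\cup\mathcal R_n$,*

$$\Big\|\sum\beta_{QI}\phi_Q\tau_I\Big\|_\infty\ge\frac{2^{-d-1}}P\sum|\beta_{QI}|.$$

*Proof.* Put $F_m=\sum_{\mathcal R_m}\operatorname{sgn}(\beta_{QI})\chi_Q\chi_I$, with $\operatorname{sgn}0=1$. Call the product of a level-$(m+1)$ cube and a level-$(m-1)$ interval an $m$-cell. The function $F_m$ is constant on each $m$-cell. It has mean zero in space on each level-$m$ cube, and in time on each level-$m$ interval.

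The nonnegative function $\prod_l(1+F_l)$ has average $1+F_m$ on every $m$-cell. To see this, average successively over cubes of levels $n,\dots,m+1$, which removes the factors with those indices. Then average over intervals of levels $1,\dots,m-1$, which removes the earlier factors. In particular, the product is a probability density.

Where this density is positive, every $F_m$ equals one, so every term $\beta_{QI}\phi_Q\tau_I$ is nonnegative. There the term equals $|\beta_{QI}|$ on the copy of $E^d\times E$ in $Q\times I$. Up to a null set, that copy is a union of $m$-cells on which $F_m$ has total integral zero. Its probability is therefore its volume, $2^{-d-1}/P$. Integrating the sum against the density proves the claim. ∎

**Stopping large derivatives.** Fix signs $\sigma_{QI}\in\{-1,1\}$. On $Q\times I\in\mathcal R_m$, define

$$\xi_m(a,t)=\sigma_{QI}|I|\tau_I'(t),\qquad\Gamma_m(a)=|Q|\nabla^d\phi_Q(a),\qquad S_m=\sum_{l\le m}\xi_l\Gamma_l,$$

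using right derivatives in time. Then $\xi_m\in\{0,\pm8\}$, $|\Gamma_m|\le C$ and $\operatorname{Lip}\Gamma_m\le CJb^{m-1}$.

Let $\Lambda$ be a large constant. A level-$m$ cube $Q$ is *active* at time $t$ if, for every $l<m$, the bound $|S_l(\cdot,t)|\le\Lambda\sqrt n$ holds throughout the level-$(l+1)$ cube containing $Q$. Set

$$v_\sigma(a,t)=\alpha\sum_{m=1}^n\sum_{\mathcal R_m}\sigma_{QI}\,\mathbf1\{Q\text{ is active at }t\}\,\phi_Q(a)\tau'_I(t),\qquad W_\sigma(a,t)=\int_0^tv_\sigma(a,u)\,du.$$

At each $(a,t)$, the active levels form an initial segment $1,\dots,m$. Hence

$$|\nabla^dv_\sigma|=\alpha P|S_m|\le n^{-1/2}(\Lambda\sqrt n+C)\le\Lambda+C.$$

The function $v_\sigma(\cdot,t)$ is smooth and supported in $[0,1]^d$, so

$$\sup_t\|v_\sigma(\cdot,t)\|_{C^d}\le C.\tag{14}$$

It is also constant in time on each of the $M$ level-zero intervals.

**The effect of stopping does not depend on the signs.** Fix a level-$m$ cube $Q$ and a point $a_Q\in Q$. Draw $t$ uniformly from a level-$(m-1)$ interval $I'$, and abbreviate $\xi_l=\xi_l(a_Q,t)$ for $l<m$.

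The level-$l$ interval containing $t$ determines $\xi_{l+1},\dots,\xi_{m-1}$. Conditional on that interval, $\xi_l$ takes the values $8,0,-8$ with probabilities $1/4,1/2,1/4$, whatever its sign coefficient is. So $\xi_1,\dots,\xi_{m-1}$ are independent with this law, for every $\sigma$ and $I'$.

Activity of $Q$ is a function of these variables, and that function depends only on $Q$. The fraction of $I'$ on which $Q$ is active is therefore a number $p_Q$ independent of $\sigma$ and $I'$.

On the level-$(l+1)$ cube containing $Q$, the oscillation of $S_l$ is at most $C\sum_{i\le l}b^{i-l-1}\le C$. Kolmogorov's maximal inequality, applied to each component, gives

$$1-p_Q\le\Pr\Big\{\max_{l<m}|S_l(a_Q,t)|>\Lambda\sqrt n-C\Big\}\le\frac{Cn}{(\Lambda\sqrt n-C)^2}.$$

The constants here do not depend on $\Lambda$. Fix $\Lambda$ so that $p_Q\ge1/2$ for every $Q$ and $n$.

For $Q\times I\in\mathcal R_m$, the derivative $\tau_I'$ is constant on every level-$(m-1)$ interval. Thus

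$$\int_0^t\big(\mathbf1\{Q\text{ is active at }u\}-p_Q\big)\tau_I'(u)\,du$$

vanishes at all endpoints of those intervals, and outside $I$. Elsewhere its absolute value is at most $8b^{-d}$. Summing over levels gives

$$\Big\|W_\sigma-\alpha\sum p_Q\sigma_{QI}\phi_Q\tau_I\Big\|_\infty\le8b^{-d}n\alpha.\tag{15}$$

In particular, $\|W_\sigma\|_\infty\le2\eta$.

**Separation.** By Hoeffding's inequality, a Hamming ball of radius $nP/4$ contains at most a fraction $e^{-nP/8}$ of the sign arrays. Greedy selection gives at least $e^{nP/8}$ arrays that differ pairwise in at least $nP/4$ places. For two of them, Lemma 6, $p_Q\ge1/2$, (15) and (13) yield

$$\|W_\sigma-W_{\sigma'}\|_\infty\ge(2^{-d-3}-16b^{-d})\,n\alpha\ge2^{-2d-4}\eta.$$

Both functions are linear in time between the points $j/M$, so the separation occurs at one of those times. By (14), Lemma 5 applies to the sequences $W_\sigma(\cdot,j/M)$. It gives

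$$B_{\rm all}(c\eta,L)\ge nP/8-1\ge c'\eta^{-1}(\log2N)^{3/2}.$$

This completes the proof of Theorem 1. ∎

### A.8 THE ENDPOINT LAW

For $M=1$, the separation in Lemma 5 occurs at step $L$. So (12) gives $B_{\rm end}\ge c\varepsilon^{-d/s}$.

Conversely, apply Lemma 2 with $M=1$ to $W_1=\Phi_L^f-\mathrm{id}$. The quantized series approximates this map uniformly within $C\eta$ using $O(\eta^{-d/s})$ bits. An unrestricted evaluator can apply that displacement in its first step and return zero afterwards. Together with Theorem 1, this proves Corollary 1. ∎

## B RELATED WORK AND ATTRIBUTION

**Residual paths.** The fidelity criterion, the budgets and the exponents in (1) are due to Anonymous (2026); see also Guo (2027). From that work we take the use of anchors and short blocks, the inverse-coordinate identity (10), and the telescoping estimate for execution error. The packing (12) extends its two bump families. Inversion by contraction is standard for residual maps (Behrmann et al., 2019). Zhu & Mirzaei (2020) study covering numbers of individual ODE solutions, and Pan & Bölcskei (2026) use a Hausdorff distance between solution sets. Our metric instead compares the maps of all initial states.

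**Mixed smoothness.** Bivariate periodic functions with a bounded first mixed derivative have uniform entropy numbers of order $k^{-1}(\log k)^{3/2}$ (Belinsky, 1998; Temlyakov, 1998). The case of a square-integrable derivative goes back to Kuelbs & Li (1993) and Talagrand (1994). Bilyk et al. (2026) and Malykhin & Temlyakov (2026) settle the corresponding problems in more variables.

Those classes have a separate scale for each coordinate. Ours has one spatial and one temporal scale, which explains why the exponent $3/2$ does not depend on $d$. Malykhin and Temlyakov reach a bounded derivative by interpolation of entropy numbers. Section A.7 uses the classical device of stopping a martingale. Its additional ingredient is that the randomness comes from time, which makes $p_Q$ independent of the encoded signs.

**Codes and compilers.** Wavelet codes without logarithmic loss are known for isotropic smoothness classes (Cohen et al., 2001). Bit extraction goes back to Bartlett et al. (1998). Siegel (2023) uses it to represent sparse integer vectors, and Ou et al. (2024) use it for memory-optimal approximation of univariate Lipschitz functions. Separated subgrids appear in Yarotsky (2018). Serving memory requests by sorting is a technique of parallel computation (Nassimi & Sahni, 1981), and the iteration in Section A.3 is a parallel form of Picard's method. Here these tools make the repeated, adaptive reads of the inverse computation fit within a constant multiple of the path information.
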